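# Bounds on the Message Length of One-time MACs in the Correlated Randomness Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-time message authentication code (MAC) in the correlated randomness setting, Alice, Bob and Eve hold $n$ independent samples of a finite source $P_{XYZ}$, and Alice authenticates a message with a single transmission. If Alice can send a secret key to Bob, she can authenticate exponentially long messages. If she cannot, the known MACs handle only $O(n)$ bits. We prove two results for this case. First, in the binary symmetric satellite scenario, if Alice's channel is better than Eve's and Bob's channel is not useless, then messages of *any polynomial length* can be authenticated with exponentially small forgery and false rejection probabilities. This holds however much worse Bob's channel is than Eve's. The construction is not explicit. Second, for *every* finite source with zero one-way secret key capacity, an exponentially small forgery probability limits the message length to $2^{(\log n)^{O(1)}}$. More generally, beyond quasi-polynomial length and with vanishing false rejection probability, the forgery exponent is at most the one-way secret key capacity.

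## I. Introduction

In the source model of Maurer [2] and of Ahlswede and Csiszár [3], Alice, Bob and Eve receive vectors $\mathbf X,\mathbf Y,\mathbf Z$ that consist of $n$ independent samples of a public distribution $P_{XYZ}$. The best rate at which Alice and Bob can agree on a key, using one authentic public message from Alice, is the *one-way secret key capacity* $R_{ow}$. We study the use of the same samples for authentication.

*Adversaries.* An active Eve can insert a message of her own or replace the one that Alice sent. Panja, Jiang and Safavi-Naini [1] formalized protection against these attacks as a one-time MAC in the correlated randomness setting. Alice computes a tag from $\mathbf X$, and Bob verifies it with $\mathbf Y$. No such MAC exists if Eve can turn $Z$ into a variable that has the same joint distribution with $Y$ as $X$ has [4], [5].

*Constructions.* The MAC of [1] is for $\mathbf X=\mathbf Y$. For about $r$ message blocks of $n/2$ bits, its forgery bound is $3(r+2)2^{-n(\tilde H_\infty(X|Z)-1/2)}$, where $\tilde H_\infty$ is average min-entropy. If $\tilde H_\infty(X|Z)>1/2$, this bound remains exponentially small for exponentially long messages.

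For general sources, [1] refers to the MAC of Maurer [4], which was developed further in [5], [6]. There the message selects a set of positions, and the tag discloses Alice's samples at those positions. The message therefore has at most $n$ bits. When $R_{ow}>0$, this MAC can protect a key agreement, and the key can then authenticate an exponentially long message by universal hashing [7]. When $R_{ow}=0$, that route is closed.

This leaves a wide gap for sources with $R_{ow}=0$. The constructions reach linear length, while counting Bob's possible acceptance sets gives only an exponential upper bound. We ask how much of the performance in [1] can be extended to these sources.

### Our Work

1\) We construct a MAC for the satellite scenario, in which the three parties observe a uniform bit through independent binary symmetric channels. Let $\alpha,\beta,\gamma$ be the correlations of Alice's, Bob's and Eve's observations with this bit, and assume $\alpha>\gamma$ and $\beta>0$. For each fixed $p$, Theorem 1 authenticates $\Omega(n^p)$ bits with errors $2^{-\Omega(n)}$, where the constants depend on $p$ and the source. With errors $2^{-\sqrt n}$, it authenticates $n^{\Omega(\log n/\log\log n)}$ bits. The code is obtained by a probabilistic argument, and we make no claim of computational efficiency.

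2\) We prove an upper bound for all finite sources and all one-time MACs, with tags of any length. Let the false rejection probability be $\epsilon\le 1/2$ and the forgery probability be $\delta$. Theorem 2 shows that for fixed $\eta>0$ and large $n$, messages longer than a quasi-polynomial that depends on $\eta$ force
$$(1-\epsilon)\log(1/\delta)\le n(R_{ow}+\eta).$$
So the combination in [1] of exponential length and exponential security cannot be extended to any source with $R_{ow}=0$. Even length $2^{n^{0.01}}$ is impossible there.

For the satellite scenario with $\beta>0$ and exponentially small errors, the picture is as follows.

| Source | Message length |
|---|---|
| $\alpha\le\gamma$ | no MAC exists [4] |
| $\alpha>\gamma\ge\beta$ | every polynomial is achievable, and nothing beyond quasi-polynomial is (this paper) |
| $\alpha>\gamma$ and $\beta>\gamma$ | exponential, through key agreement [5], [7] |

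### A. Related work

To our knowledge, neither a superlinear construction nor a quasi-polynomial upper bound has appeared for sources with $R_{ow}=0$. Jiang [8] studies keyless authentication over a noisy channel. In that model, non-interactive protocols are limited to linear length, and interaction removes the limit. Theorem 1 shows that the source model behaves differently. Authentication over a wiretap channel with a shared key is studied in [9], [10].

Our construction encrypts an algebraic manipulation detection (AMD) code with a pad, an idea due to Cramer et al. [11]. The new ingredient is an AMD code whose check can be evaluated through heavy noise.

Our upper bound treats forgery as hypothesis testing, as in [12]. Its final counting step is in the spirit of the converse for identification codes [13]. Its main step, Lemma 7, decomposes an arbitrary distribution into components with short descriptions. Decompositions into approximately independent components are given in [14], [15], and we borrow their use of the pigeonhole principle on entropies. Our components need not be close to product distributions. We also use the fact that a Markov chain becomes locally stationary long before it mixes [16]. Complex analysis was used to extrapolate under erasures by Moitra and Saks [17].

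**Organization.** Section II gives definitions and tools. Section III presents the MAC and its analysis. Section IV proves the upper bound. Section V lists open questions.

## II. Preliminaries

Random variables (RVs) are written in capitals and take finitely many values. Logarithms are to base 2. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, $h_2$ for binary entropy, and $d_H$ for Hamming distance. The notation $A-B-C$ denotes a Markov chain, and $\odot$ is the coordinatewise product.

**Lemma 1** (Known inequalities).

(a) [18] Let $g$ be a function of independent RVs that changes by at most $b_i$ when the $i$th argument changes. Then $\Pr[|g-\mathbb Eg|\ge x]\le 2\exp(-2x^2/\sum_i b_i^2)$.

(b) [19] Let $Q$ be a product distribution on $\mathcal Y^n$, and let $P$ be any distribution on $\mathcal Y^n$. Then $P$ and $Q$ have a coupling with $\mathbb E\,d_H\le\sqrt{nD(P\|Q)}$.

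**Lemma 2.** Let $g$ be a function of at most $pN$ independent signs, with $|g(a)-g(a')|\le\Lambda\sqrt{d_H(a,a')/N}$ for all $a,a'$. Then for $x>0$,
$$\Pr[|g-\mathbb Eg|>x]\le 2\exp\big(-x^4N/(p\Lambda^4)\big).$$

*Proof.* Put $B=\Lambda^2/(xN)$ and $\tilde g(a)=\min_{a'}\{g(a')+B\,d_H(a,a')\}$. Since $\Lambda\sqrt{y/N}-By\le x/4$ for all $y\ge0$, we have $g-x/4\le\tilde g\le g$. Changing one argument changes $\tilde g$ by at most $B$. Apply Lemma 1(a) to $\tilde g$ with deviation $3x/4$. ∎

For a word $v$, let $v[s]$ be the random word that keeps each symbol with probability $s$ and replaces it by the erasure symbol $*$ otherwise. These choices are always independent of each other and of all other RVs.

**Lemma 3.** If $U$ has independent coordinates, then $I(B;U[s])\le s\,I(B;U)$ for every RV $B$.

*Proof.* For a fixed set $J$ of kept positions, independence gives
$$I(B;U_J)\le\sum_{i\in J}\big(H(U_i)-H(U_i|B,U_{<i})\big).$$
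The sum over all $i$ equals $I(B;U)$. Now average over $J$. ∎

### A. One-way key capacity and MACs

**Definition 1** (One-way secret key capacity [3]). $R_{ow}$ is the supremum of $I(U;Y|V)-I(U;Z|V)$ over all $V-U-X-(Y,Z)$.

The next lemma is the standard converse step in [3].

**Lemma 4.** If $(C,W)-\mathbf X-(\mathbf Y,\mathbf Z)$, then $I(W;\mathbf Y|C)-I(W;\mathbf Z|C)\le nR_{ow}$.

*Proof.* Put $V_i=(C,Y_{<i},Z_{>i})$. Replacing $Z_i$ by $Y_i$ one position at a time shows that the difference equals $\sum_i\big(I(W;Y_i|V_i)-I(W;Z_i|V_i)\big)$. Each term is at most $R_{ow}$, because $V_i-(W,V_i)-X_i-(Y_i,Z_i)$. ∎

**Definition 2** (One-time MAC). An $(n,\ell,\epsilon,\delta)$-MAC for $P_{XYZ}$ consists of a randomized algorithm $\mathsf{mac}(\mathbf x,m)$, which outputs a tag $\tau$ for $m\in\{0,1\}^\ell$, and a function $\mathsf{ver}(\mathbf y,m,\tau)\in\{acc,rej\}$. It has the following properties.

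- *Correctness.* For each $m$, Bob rejects $(m,\mathsf{mac}(\mathbf X,m))$ with probability at most $\epsilon$.
- *Impersonation.* Any pair $(m',\tau')$ that Eve computes from $\mathbf Z$ is accepted with probability at most $\delta$.
- *Substitution.* Eve sees $\mathbf Z$, chooses $m$, receives its tag, and outputs $(m',\tau')$. The probability that $m'\ne m$ and Bob accepts is at most $\delta$.

Eve is computationally unbounded. Probabilities are over the samples and all coins.

This relaxes [1, Definition 5] by allowing private coins and a correctness error. Some correctness error is unavoidable when $P_{XY}$ has full support, since otherwise every tag that Alice might send would be accepted for every $\mathbf y$. Our upper bound applies in particular to the stricter definition.

**Definition 3** (Satellite source). Let $S$ be a uniform sign. The source $\mathrm{Sat}(\alpha,\beta,\gamma)$ is $(X,Y,Z)=(SN_1,SN_2,SN_3)$, where $S,N_1,N_2,N_3$ are independent signs and $N_1,N_2,N_3$ have means $\alpha,\beta,\gamma\in[0,1]$.

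## III. Design and analysis of a MAC for long messages

Alice multiplies her samples in groups to obtain a pad that is almost hidden from Eve. Bob's estimate of the pad is very noisy, and may be worse than Eve's. He cannot decode what Alice encrypts, but he can estimate the value of a bounded low-degree polynomial at it. We therefore need an AMD code that is checked by such a polynomial.

### A. A code with a low-degree check

For $a,a'\in\mathbb R^N$, put $\langle a,a'\rangle=\frac1N\sum_j a_ja'_j$ and $\|a\|^2=\langle a,a\rangle$. Sign vectors then have norm 1.

**Lemma 5.** Let $p\ge2$, $N\ge2^{13}$, $\ell=\lfloor N^p/2^{13}\rfloor$ and $\epsilon_0=4\exp(-2^{-45}N/p^{13})$. For each $m\in\{0,1\}^\ell$ there are a $p$-linear form $f_m$ on $(\mathbb R^N)^p$ and an RV $A_m\in\{\pm1\}^{pN}$ such that:

(i) $|f_m(a_1,\dots,a_p)|\le4p\prod_i\|a_i\|$ for all real vectors $a_1,\dots,a_p$;

(ii) $\Pr[f_m(A_m)<7/32]\le\epsilon_0$;

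(iii) $\Pr[f_{m'}(\sigma\odot A_m)>2/32]\le\epsilon_0$ for all $m'\neq m$ and all $\sigma\in\{\pm1\}^{pN}$.

*Proof.* For a tensor $G\in\{\pm1\}^{[N]^p}$, define
$$\Phi_G(a_1,\dots,a_{p-1})_j=N^{-(p-1)/2}\sum_{i_1,\dots,i_{p-1}}G_{i_1\cdots i_{p-1}j}\;a_{1,i_1}\cdots a_{p-1,i_{p-1}}$$
and $f_G(a_1,\dots,a_p)=\langle\Phi_G(a_1,\dots,a_{p-1}),a_p\rangle$.

The RV $A_G$ is drawn in two steps. Its first $p-1$ blocks form a uniform sign vector $\kappa$. Given $\kappa$, the signs of the last block are independent, and the $j$th has mean $\sin\Phi_G(\kappa)_j$. We first establish three properties of a uniformly random $G$.

*Norm.* At fixed unit vectors, $f_G$ is a linear combination of independent signs whose squared coefficients sum to $1/N$. By Lemma 1(a), $\Pr[|f_G|>2p]\le2e^{-2p^2N}$. The unit sphere has a $\frac1{2p}$-net of size at most $(1+4p)^N$. By multilinearity, the supremum of $|f_G|$ over unit vectors is at most twice its maximum over tuples of net points. Since $\ln(1+4p)\le 2p-1$, property (i) fails with probability at most $2e^{-pN}$.

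*Mean on a valid codeword.* Put $\nu=N^{p-1}$. For fixed $\kappa$, the RV $\Phi=\Phi_G(\kappa)_j$ is a normalized sum of $\nu$ uniform signs. Differentiating $\mathbb E\cos(x\Phi)=\cos^\nu(x/\sqrt\nu)$ at $x=1$ gives
$$\mathbb E[\Phi\sin\Phi]=\sqrt\nu\,\tan(\nu^{-1/2})\cos^\nu(\nu^{-1/2})\ge\Big(1-\frac1{2\nu}\Big)^\nu\ge\frac12 .$$
So the average over $G$ of $\mathbb Ef_G(A_G)$ is at least $1/2$. For every $G$ we have $\mathbb E_\kappa\Phi_G(\kappa)_j^2=1$, and hence $\mathbb Ef_G(A_G)\le1$. Therefore, with probability at least $1/3$ over $G$,
$$\mathbb Ef_G(A_G)\ge 1/4.\tag{1}$$
Call $G$ *good* if it satisfies (i) and (1). This has probability at least $1/4$.

*Mean on a manipulated codeword.* Fix $G$ and $\sigma$, and let $G'$ be uniform. Then $\mathbb Ef_{G'}(\sigma\odot A_G)$ is a linear combination of the entries of $G'$. Up to sign, its coefficients are
$$N^{-(p+1)/2}\;\mathbb E\big[\kappa_{1,i_1}\cdots\kappa_{p-1,i_{p-1}}\sin\Phi_G(\kappa)_j\big].$$
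For each $j$, the expectations are distinct Fourier coefficients of a function bounded by 1. By Parseval's identity, the squared coefficients sum to at most $N^{-p}$. So by Lemma 1(a), except with probability $2\exp(-N^p/2^{11})$ over $G'$,
$$\mathbb Ef_{G'}(\sigma\odot A_G)\le1/32.\tag{2}$$

*Choice of the tensors.* Draw $8\cdot2^\ell$ independent tensors. The expected number of good ones is at least $2\cdot 2^\ell$, so at least $2^\ell$ are good with probability at least $1/8$. The probability that (2) fails for some $\sigma$ and some ordered pair of different draws is at most
$$2^{2\ell+pN+7}\exp(-N^p/2^{11})<1/8,$$
because $2\ell$ and $pN$ are both at most $N^p/2^{12}$. Hence there are $2^\ell$ good tensors that satisfy (2) pairwise for all $\sigma$. Index them by the messages.

*Concentration.* By (i), for all sign vectors $\kappa,\kappa'$,
$$\|\Phi_m(\kappa)\|\le4p,\qquad\|\Phi_m(\kappa)-\Phi_m(\kappa')\|\le8p^2\sqrt{d_H(\kappa,\kappa')/N}.$$
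Fix $m,m'$, possibly equal, and write $\sigma=(\sigma',\sigma_p)$, where $\sigma_p$ is the last block. The conditional mean of $f_{m'}(\sigma\odot A_m)$ given $\kappa$ is
$$g(\kappa)=\big\langle\Phi_{m'}(\sigma'\odot\kappa),\ \sigma_p\odot\sin\Phi_m(\kappa)\big\rangle .$$
This function satisfies the hypothesis of Lemma 2 with $\Lambda=8p^2(1+4p)\le36p^3$. So $|g-\mathbb Eg|\le1/64$ except with probability $\epsilon_0/2$.

Given $\kappa$, the form is linear in the independent signs of the last block. By Lemma 1(a), it is within $1/64$ of $g(\kappa)$ except with probability $2\exp(-2^{-17}N/p^2)\le\epsilon_0/2$. Thus $f_{m'}(\sigma\odot A_m)$ is within $1/32$ of its mean except with probability $\epsilon_0$. Together with (1) and (2), this proves (ii) and (iii). ∎

### B. The MAC

**Construction 1.** Consider $\mathrm{Sat}(\alpha,\beta,\gamma)$ with $\alpha>\gamma$ and $\beta>0$, and let $p\ge2$. Let $r$ be the least positive integer with
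$$\lambda:=(\gamma/\alpha)^r\le2^{-46}p^{-14}.$$
Put $\theta=(\alpha\beta)^r$ and $N=\lfloor n/(pr)\rfloor$, and assume $N\ge2^{13}$. Fix $pN$ disjoint groups of $r$ sample positions. Let $\bar x\in\{\pm1\}^{pN}$ list the products of $\mathbf x$ over these groups, and define $\bar y$ and $\bar z$ in the same way. The MAC uses the code of Lemma 5.

> **Algorithm 1:** $\mathsf{mac}(\mathbf x,m)$
> 1. Draw $A$ from the distribution of $A_m$, using private coins.
> 2. Output $\tau=A\odot\bar x$.

> **Algorithm 2:** $\mathsf{ver}(\mathbf y,m,\tau)$
> 1. Compute $f_m(\tau\odot\bar y)$.
> 2. Output $acc$ if this value exceeds $\theta^p/8$, and $rej$ otherwise.

### C. Relation with [1]

The MAC of [1] also builds on [11]. It checks an exact polynomial identity over a finite field, so the verifier needs Alice's sample exactly. In the key agreement protocol of [1], Bob therefore has to reconstruct that sample. If $\beta\le\gamma$, any message that lets Bob do this also lets Eve do it. Algorithm 2 checks an inequality over the reals and reconstructs nothing. Noise only scales the expected value of the form by $\theta^p$.

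### D. Security against active adversaries

**Theorem 1** (Long messages in the satellite scenario). Let $\alpha>\gamma$ and $\beta>0$. There is a constant $c_1=c_1(\alpha,\beta,\gamma)$ such that for all integers $p\ge2$ and $n\ge p^{c_1p}$, Construction 1 is an $(n,\ell,\epsilon,\delta)$-MAC for $\mathrm{Sat}(\alpha,\beta,\gamma)$ with
$$\ell\ge n^p/p^{c_1p},\qquad\epsilon,\delta\le2^{-n/p^{c_1p}}.$$
Its tags have at most $n$ bits.

*Proof.* We first describe Bob's statistic, and then check the three properties of Definition 2.

*Bob's statistic.* Put $\lambda'=(\alpha\gamma)^r\le\lambda$. Given $\mathbf Z$, the pairs $(\bar X_j,\bar Y_j)$ are independent, and
$$\mathbb E[\bar X_j|\mathbf Z]=\lambda'\bar Z_j,\qquad\mathbb E[\bar Y_j|\mathbf Z]=\theta\lambda\bar Z_j,\qquad\mathbb E[\bar X_j\bar Y_j|\mathbf Z]=\theta.\tag{3}$$
Consequently
$$\mathbb E[\bar Y_j|\mathbf Z,\bar X]=\frac{\theta\bar X_j+\theta\lambda\bar Z_j}{1+\lambda'\bar X_j\bar Z_j}=\theta\bar X_j(1+\zeta_j),\qquad|\zeta_j|\le\frac{\lambda-\lambda'}{1-\lambda'}\le\lambda.$$

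Let $(m',\tau')$ be the pair that Bob receives. Condition on $\mathbf Z$, $\bar X$ and the coins of Alice and Eve. This fixes $(m',\tau')$ and leaves the $\bar Y_j$ independent. By multilinearity, the conditional mean of $f_{m'}(\tau'\odot\bar Y)$ is $\theta^pf_{m'}(\tau'\odot\bar X\odot(1+\zeta))$. By Lemma 5(i), this differs from $\theta^pf_{m'}(\tau'\odot\bar X)$ by at most
$$4p\,\theta^p\big((1+\lambda)^p-1\big)\le8p^2\lambda\theta^p\le\theta^p/32.$$
Also by Lemma 5(i), $f_{m'}$ satisfies the hypothesis of Lemma 2 with $\Lambda=8p^2$. Take $x=\theta^p/32$ there. Except with probability $\epsilon_1=2\exp(-2^{-32}\theta^{4p}N/p^9)$, we obtain
$$\big|\theta^{-p}f_{m'}(\tau'\odot\bar Y)-f_{m'}(\tau'\odot\bar X)\big|\le2/32.\tag{4}$$

*Correctness.* Without an attack, $\tau'\odot\bar X=A$. By (4) and Lemma 5(ii), Bob's statistic is at least $5\theta^p/32$ except with probability $\epsilon_0+\epsilon_1$. In that case he accepts.

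*Impersonation.* Condition on $\mathbf Z$ and Eve's coins only. By (3) and Lemma 5(i), the mean of Bob's statistic is at most $4p(\theta\lambda)^p\le\theta^p/32$. By Lemma 2, he accepts with probability at most $\epsilon_1$.

*Substitution.* Put $\sigma=\tau\odot\tau'$, so that $\tau'\odot\bar X=\sigma\odot A$. If (4) holds and Eve succeeds, then
$$m'\ne m\quad\text{and}\quad f_{m'}(\sigma\odot A)>2/32.\tag{5}$$
By (3), each value of $\bar X$ has conditional probability at most $2^{-pN}e^{\lambda pN}$ given $\mathbf Z$. So the probability of (5) is at most $e^{\lambda pN}$ times its probability in a modified experiment where $\tau$ is uniform and independent of everything else.

In the modified experiment, $(m',\sigma)$ is independent of $A$ given $m$, and Lemma 5(iii) bounds the probability of (5) by $\epsilon_0$. Eve therefore succeeds with probability at most $e^{\lambda pN}\epsilon_0+\epsilon_1$.

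*Parameters.* By the choice of $\lambda$, all three error probabilities are at most $6\exp(-2^{-46}\theta^{4p}N/p^{13})$. We have $r=O(\log p)$, with a constant that depends on the source. Hence $\theta^{4p}=p^{-O(p)}$, and $N\ge n/(2pr)$ gives $\ell\ge n^pp^{-O(p)}$. For large enough $c_1$, the condition $n\ge p^{c_1p}$ ensures $N\ge2^{13}$ and gives the stated bounds. ∎

For large $n$, the choice $p=\lfloor\log n/(2c_1\log\log n)\rfloor$ gives $p^{c_1p}\le\sqrt n$. This yields length $n^{\Omega(\log n/\log\log n)}$ with errors at most $2^{-\sqrt n}$.

## IV. An upper bound on the message length

We now let $P_{XYZ}$ be any finite source. Put $q=|\mathcal Y|\ge2$, $b=\log(q+1)$ and $\Omega=(\mathcal Y\cup\{*\})^n$.

Let $C$ be the message and tag that Alice sends. We construct a short *summary* $W$ that contains almost everything $C$ says about $\mathbf Y$. When messages are much longer than summaries, many messages share a summary. Eve guesses the summary and sends another pair that is consistent with it.

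### A. Extrapolation under erasures

Fix $0<d<1/12$ and put $\rho=1-12d$. Call $F:\Omega\to[0,1]$ *smooth* if $F(v)=\mathbb E\,g(v[\rho])$ for some $g:\Omega\to[0,1]$.

For $v,v'\in\Omega$ and $J\subseteq[n]$, let $v^J$ be the word that agrees with $v'$ on $J$ and with $v$ elsewhere. Define
$$\mathcal E_kF(v,v')=\sum_{|J|\le k}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(v^{J'}).$$
For $n\ge3$ this is a signed sum of at most $(2n+1)^k\le n^{2k}$ values of $F$, all taken within distance $k$ of $v$. The next lemma shows that it can predict $F$ at a word whose distance from $v$ is linear in $n$.

**Lemma 6.** Let $F$ be smooth, let $u\in\Omega$, and let $V,V'$ be independent copies of $u[1-d]$. Then
$$\mathbb E\,|F(V')-\mathcal E_kF(V,V')|\le2^{-k}.$$

*Proof.* For $\omega\in\{0,1\}^n$, let $u|_\omega$ be $u$ with the positions outside the support of $\omega$ erased. Let $\tilde g$ be the multilinear polynomial with $\tilde g(\omega)=g(u|_\omega)$. Then $F(u|_\omega)=\tilde g(\rho\omega)$.

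Write $V=u|_\xi$ and $V'=u|_{\xi'}$, where all coordinates of $\xi$ and $\xi'$ are independent bits of mean $1-d$. For $z\in\mathbb C$, put
$$\psi(z)=\tilde g\big(\rho((1-z)\xi+z\xi')\big)=\sum_j\psi_jz^j.$$
Then $\psi(1)=F(V')$, and multilinear interpolation gives $\sum_{j\le k}\psi_j=\mathcal E_kF(V,V')$.

Put $\mu=\rho(1-d)$. Expanding in the orthonormal basis for independent bits of mean $\mu$, we have
$$\tilde g(x)=\sum_J\hat g_J\prod_{i\in J}\frac{x_i-\mu}{\sqrt{\mu(1-\mu)}},\qquad\sum_J\hat g_J^2\le1.$$
For $|z|=2$, the complex RVs $x_i=\rho((1-z)\xi_i+z\xi'_i)$ are independent with mean $\mu$, and
$$\mathbb E|x_i-\mu|^2=\rho^2d(1-d)\big(|1-z|^2+|z|^2\big)\le13\rho^2d(1-d)\le\mu(1-\mu).$$
The last step uses $1-\mu=12d+\rho d$. Products over different sets $J$ are orthogonal, so $\mathbb E|\psi(z)|^2\le1$.

Averaging over the circle $|z|=2$ gives $\sum_j4^j\,\mathbb E\psi_j^2\le1$. Hence $\mathbb E|\psi_j|\le2^{-j}$, and we sum over $j>k$. ∎

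### B. A short summary of the tag

**Lemma 7.** Let $K\ge2$ be an integer, let $T=13K^4$, and let $n$ be sufficiently large in terms of $K$ and $q$. Let $C$ be any RV with $C-\mathbf X-\mathbf Y$. Then there is an RV $W$, generated from $(C,\mathbf Y)$ and fresh coins, such that:

(i) $W$ is a string of at most $\frac12\,2^{(\log n)^{T+2}}$ bits;

(ii) $I(C;\mathbf Y|W)\le3bn/K$;

(iii) $I(W;\mathbf Y|\mathbf X,C)\le bn/K$.

Any two of these properties are easy to obtain, by taking $W$ to be $C$, $\mathbf Y$ or a constant. To obtain all three, we use a chain that repeatedly erases and resamples a small fraction of $\mathbf Y$. The summary is computed at the far end of the chain, where the noise in $\mathbf Y$ has been forgotten. Lemma 6 lets us follow the chain from that end without knowing $C$.

*Proof.* Put $d=1/(13K^3)$, so that $Td=K$.

*Step 1: the chain.* Define
$$h(s)=\sum_iH\big(Y_i\,\big|\,C,\mathbf Y[s]_{-i}\big),$$
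where the subscript $-i$ omits position $i$. The function $h$ is nonincreasing and takes values in $[0,bn]$. Hence one of the numbers $s=1-j/K^3$, for $0\le j<K^2$, satisfies
$$s\ge1-1/K,\qquad h(s-13d)-h(s)\le bn/K^2.\tag{6}$$

Fix this $s$, and put $U=\mathbf Y[s]$ and $V=U[1-d]$. Draw $(C,V_0)$ with the distribution of $(C,V)$. For $j=1,\dots,T$, draw $U_j$ from $P_{U|CV}(\cdot|C,V_{j-1})$ and put $V_j=U_j[1-d]$.

By induction, each triple $(C,V_{j-1},U_j)$ is distributed as $(C,V,U)$. In particular, given $(C,U_j)$, the words $V_{j-1}$ and $V_j$ are independent copies of $U_j[1-d]$. We attach the chain to $(\mathbf X,\mathbf Y)$ in Step 5.

*Step 2: the summary.* For $i\in[n]$ and $y\in\mathcal Y$, let $g_{c,i,y}(v)$ be the probability that $Y_i=y$, given that $C=c$ and that $\mathbf Y$ agrees with $v$ on its unerased positions other than $i$. If this condition has probability zero, use the value $1/q$. Put $F_{c,i,y}(v)=\mathbb E\,g_{c,i,y}(v[\rho])$. These functions are smooth, and their sum over $y$ is 1.

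A *patch* $\pi$ of size $w$ overwrites at most $w$ specified positions of a word with specified symbols of $\mathcal Y\cup\{*\}$. There are at most $n^{2w}$ such patches. If $F$ is smooth, then so is $F\circ\pi$: the erasures at the overwritten positions can be averaged into $g$.

Define integers by
$$w_T=0,\qquad k_j=(4w_j+5)\lceil\log n\rceil,\qquad w_{j-1}=w_j+k_j.$$
Let $W$ consist of $V_0$ and the table of all values $F_{C,i,y}(\pi V_0)$, for all $i$, all $y$ and all patches $\pi$ of size $w_0$. Each value is rounded with error at most $n^{-2w_0-5}$. Thus $W$ is a function of $(C,V_0)$.

Since $w_{j-1}+2\le5\lceil\log n\rceil(w_j+2)$, we have $w_0\le2(5\lceil\log n\rceil)^T$. The length of $W$ is $2^{O(w_0\log n)}$ bits, which proves (i) for large $n$.

*Step 3: updating the table without $C$.* Fix $i$ and $y$, and write $F=F_{C,i,y}$. We compute estimates of $F(\pi V_j)$ for all patches of size $w_j$, using only $W,V_1,\dots,V_j$.

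For $j=0$ the estimates are in $W$. For $j\ge1$, the quantity $\mathcal E_{k_j}(F\circ\pi)(V_{j-1},V_j)$ is a signed sum of at most $n^{2k_j}$ values $F(\pi'V_{j-1})$, where each $\pi'$ has size $w_{j-1}$. We evaluate this sum with the previous estimates.

Let $e_j$ be the expectation of the largest error at stage $j$. Apply Lemma 6 to each $F\circ\pi$, conditionally on $(C,U_j)$, and sum over $\pi$. This gives
$$e_j\le n^{2k_j}e_{j-1}+n^{2w_j}2^{-k_j}.$$
By the choice of $k_j$, it follows that $n^{2w_j}e_j\le n^{2w_{j-1}}e_{j-1}+n^{-5}$. Therefore
$$e_j\le(T+1)n^{-5}\le n^{-4}\quad\text{for all }j.\tag{7}$$

*Step 4: the chain reveals little about $C$ beyond $W$.* Let $\Pi_j=(W,U_1,V_1,\dots,U_{j-1},V_{j-1})$. Let $\mathcal D$ be the set of positions that are erased in $V_{j-1}$ but not in $U_j$. Given $(C,\Pi_j)$, the distribution of $\mathcal D$ depends only on the erasure pattern of $V_{j-1}$. Hence
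$$I(C;U_j|\Pi_j)=H(U_j|\mathcal D,\Pi_j)-H(U_j|\mathcal D,C,V_{j-1}).\tag{8}$$

Quantities that involve only $(C,V_{j-1},U_j)$ can be computed from $(C,V,U)$. There, the event $i\in\mathcal D$ has probability $sd$ and is independent of $C$, $\mathbf Y$ and the erasures at other positions. Expand the last term of (8) by the chain rule, and condition each new symbol on all the other symbols of $U$. This gives
$$H(U_j|\mathcal D,C,V_{j-1})\ge sd\,h(s).\tag{9}$$

For the other term, take the estimates $\hat F_{i,y}$ of $F_{C,i,y}(V_{j-1})$ from Step 3, clipped to $[0,1]$. Let $\hat p_i$ be the distribution on $\mathcal Y$ that is proportional to $\hat F_{i,y}+1/n$. It is a function of $\Pi_j$, and it always satisfies $\hat p_i(y)\ge1/(2qn)$.

By (7) and Markov's inequality, all $qn$ estimates have error at most $1/n$, except with probability $q/n^2$. When they do, $\hat p_i(y)\ge F_{C,i,y}(V_{j-1})/(1+2q/n)$. Since entropy is at most cross-entropy,
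$$\begin{aligned}H(U_j|\mathcal D,\Pi_j)&\le\mathbb E\sum_{i\in\mathcal D}\log\frac1{\hat p_i(U_{j,i})}\\&\le\mathbb E\sum_{i\in\mathcal D}\log\frac1{F_{C,i,Y_i}(V)}+n\log\Big(1+\frac{2q}n\Big)+\frac qn\log(2qn)\\&\le sd\,h\big(s(1-d)\rho\big)+4q.\end{aligned}$$
The last line applies Jensen's inequality to the average that defines $F_{C,i,y}$.

Since $s(1-d)\rho\ge s-13d$, combining this bound with (6), (8) and (9) gives $I(C;U_j|\Pi_j)\le dbn/K^2+4q$. Also $I(C;V_j|\Pi_j,U_j)=0$. By the chain rule, for every $1\le t\le T$,
$$I(C;U_t|W)\le bn/K+4qT.\tag{10}$$

*Step 5: choosing the time.* Given $C$, the chain is Markov, so
$$I(V_0;U_j|V_j,C)=I(V_0;U_j|C)-I(V_0;V_j|C)\le I(V_0;V_{j-1}|C)-I(V_0;V_j|C).$$
The right-hand sides sum to at most $H(V_0)\le bn$. Fix $t$ with $I(V_0;U_t|V_t,C)\le bn/T$.

We now attach the chain to the source. Given $(C,\mathbf X,\mathbf Y)$, put $U_t=\mathbf Y[s]$, and draw the rest of the chain from its conditional distribution given $(C,U_t)$. This generates $W$ from $(C,\mathbf Y)$ and fresh coins. By (6) and (10),
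$$I(C;\mathbf Y|W)\le I(C;U_t|W)+H(\mathbf Y|U_t)\le2bn/K+4qT,$$
which proves (ii) for large $n$.

Given $(\mathbf X,C)$, the coordinates of $U_t$ are independent. Moreover, the erasures that turn $U_t$ into $V_t$ can be taken independent of $(\mathbf X,C,V_0,U_t)$. Lemma 3 therefore gives
$$\begin{aligned}d\,I(V_0;U_t|\mathbf X,C)&\le I(V_0;U_t|\mathbf X,C)-I(V_0;V_t|\mathbf X,C)\\&=I(V_0;U_t|V_t,\mathbf X,C)\\&\le I(V_0;U_t,\mathbf X|V_t,C)=I(V_0;U_t|V_t,C)\le bn/T.\end{aligned}$$
By data processing, $I(W;\mathbf Y|\mathbf X,C)\le I(V_0;U_t|\mathbf X,C)\le bn/(Td)=bn/K$. This is (iii). ∎

### C. Forgery analysis

**Theorem 2** (Long messages need key capacity). For every $q\ge2$ there is a constant $c_2$ with the following property. Let $0<\eta<1$, and let $n$ be sufficiently large in terms of $\eta$ and $q$. Consider an $(n,\ell,\epsilon,\delta)$-MAC for any finite source with $|\mathcal Y|=q$. If $\epsilon\le1/2$ and $\log\ell\ge(\log n)^{c_2/\eta^9}$, then
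$$(1-\epsilon)\log(1/\delta)\le n(R_{ow}+\eta).$$

*Proof.* For an integer $K\ge4b$, put $\Delta=\sqrt{b/K}$ and $\varphi=h_2(\Delta)+\Delta\log q$. Choose the least such $K$ with $3\varphi+3b/K\le\eta/2$. Then $K=O(\eta^{-2}\log^2(2/\eta))$, so $13K^4+2\le c_2/\eta^9$ for a suitable $c_2=c_2(q)$.

Let $M$ be a uniform message, and let $C=(M,\mathsf{mac}(\mathbf X,M))$. Obtain $\mathbf Y^*$ by passing $\mathbf X$ through the channel $P_{Y|X}$ a second time, with fresh noise. Generate $W$ from $(C,\mathbf Y^*)$ by Lemma 7. Then $(C,W)-\mathbf X-(\mathbf Y,\mathbf Z)$. Write $P$ for the resulting joint distribution.

*Passing from $\mathbf Y^*$ to Bob's sample.* Given $(\mathbf X,C,W)$, the vector $\mathbf Y$ has a product distribution. The average relative entropy of the conditional distribution of $\mathbf Y^*$ from it is $I(W;\mathbf Y^*|\mathbf X,C)\le bn/K$. By Lemma 1(b) and concavity, these conditional distributions can be coupled so that $\mathbb E\,d_H(\mathbf Y,\mathbf Y^*)\le\Delta n$.

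Under this coupling, Fano's inequality, applied to each position, bounds both $H(\mathbf Y|\mathbf Y^*)$ and $H(\mathbf Y^*|\mathbf Y)$ by $\varphi n$. Therefore $|H(\mathbf Y|B)-H(\mathbf Y^*|B)|\le\varphi n$ for every function $B$ of $(C,W)$. With Lemma 7(ii), this gives
$$I(C;\mathbf Y|W)\le3bn/K+2\varphi n.\tag{11}$$

Since $W$ is generated from $(C,\mathbf Y^*)$, and $H(\mathbf Y^*|C)=H(\mathbf Y|C)$, we also have
$$I(W;\mathbf X|C)\le I(W;\mathbf Y^*|C)\le I(W;\mathbf Y|C)+\varphi n.$$
Lemma 4 now yields
$$I(W;\mathbf Y|C,\mathbf Z)\le I(W;\mathbf X|C,\mathbf Z)=I(W;\mathbf X|C)-I(W;\mathbf Z|C)\le n(R_{ow}+\varphi).\tag{12}$$

*The attack.* Eve observes $C$ and $\mathbf Z$. She draws a summary $w$ from $P_{W|C\mathbf Z}$, and sends a pair $C'=(M',\tau')$ drawn from $P_{C|W}(\cdot|w)$. The attack has the joint distribution $Q$ below, which we compare with an ideal distribution $\tilde P$:
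$$\begin{aligned}Q(c,\mathbf y,\mathbf z,w,c')&=P(c,\mathbf y,\mathbf z)\,P(w|c,\mathbf z)\,P_{C|W}(c'|w),\\\tilde P(c,\mathbf y,\mathbf z,w,c')&=P(c,\mathbf y,\mathbf z)\,P(w|c,\mathbf y,\mathbf z)\,P_{C|W\mathbf Y}(c'|w,\mathbf y).\end{aligned}$$
By (11) and (12),
$$D(\tilde P\|Q)=I(W;\mathbf Y|C,\mathbf Z)+I(C;\mathbf Y|W)\le n(R_{ow}+\eta/2).$$

*Success probability.* Let $\mathcal A$ be the event that Bob accepts $C'$ and $M'\ne M$. Security of the MAC gives $Q(\mathcal A)\le\delta$.

Under $\tilde P$, the pair $(C',\mathbf Y)$ is distributed as $(C,\mathbf Y)$, so Bob accepts with probability at least $1-\epsilon$. By Lemma 7(i) and the assumption on $\ell$, the summary takes at most $2^{\ell/2}$ values. Since $P(m,w,\mathbf y)\le2^{-\ell}$,
$$\tilde P[M'=M]=\sum_{w,\mathbf y,m}P(m,w,\mathbf y)\,P(m|w,\mathbf y)\le2^{-\ell}\,2^{\ell/2}q^n\le2^{-n}.$$
Hence $\tilde P(\mathcal A)\ge1-\epsilon-2^{-n}$. Data processing gives $D(\tilde P\|Q)\ge\tilde P(\mathcal A)\log(1/Q(\mathcal A))-1$, and so
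$$(1-\epsilon-2^{-n})\log(1/\delta)\le n(R_{ow}+\eta/2)+1.$$
Since $\epsilon\le1/2$ and $R_{ow}\le\log q$, this shows that $\log(1/\delta)=O(n)$. Thus $2^{-n}\log(1/\delta)+1\le\eta n/2$ for large $n$, and the theorem follows. ∎

The attack uses a uniformly random message, so it does not need Eve's ability to choose one.

### D. Comparison with other MAC constructions

Call a length function $\ell(n)$ *achievable* if, for some $\eta>0$, there are $(n,\ell(n),2^{-\eta n},2^{-\eta n})$-MACs for all large $n$.

**Corollary 1.** For every finite source with $R_{ow}=0$, every achievable length satisfies $\ell(n)\le2^{(\log n)^{O(1)}}$. If $\alpha>\gamma\ge\beta>0$, then $\mathrm{Sat}(\alpha,\beta,\gamma)$ has $R_{ow}=0$, and every polynomial length is achievable for it.

*Proof.* For the first claim, assume $\eta<1$ and apply Theorem 2 with $\eta/3$. In the satellite source, the channels from $X$ to $Y$ and to $Z$ are binary symmetric, with correlations $\alpha\beta\le\alpha\gamma$. The first is a degraded version of the second, so $R_{ow}=0$. Length $n^p$ follows from Theorem 1 with $p+1$ in place of $p$. ∎

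For these satellite sources, the MACs of [4]–[6] authenticate $O(n)$ bits. Construction 1 reaches $\Omega(n^2)$ bits already at $p=2$, under the same condition $\alpha>\gamma$, although its constants are much worse. No secret key can be established from these sources against an active adversary, even with interaction [4], [5]. By Corollary 1, the exponential length permitted by the bound in [1] is not achievable for them by any MAC.

## V. Concluding remarks

We bounded the message length of one-time MACs for sources that allow no one-way key agreement. With exponentially small errors, the length is at most quasi-polynomial for every such source. Every polynomial length is achievable for the satellite sources that admit a MAC at all.

Three questions remain open.

1. Our bounds do not meet. We do not know whether a fixed forgery exponent forces polynomial length when $R_{ow}=0$.
2. Theorem 2 says nothing when the forgery probability is only $2^{-o(n)}$.
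3. Construction 1 is not explicit and uses the symmetry of the satellite source. It would be useful to have an efficient version, and to know whether every source that admits a MAC allows all polynomial lengths.
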